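# TWO GENERIC SMALL SPACE-VARIANT BLURS GIVE STABLE IMAGE RECOVERY, WITH AN APPLICATION TO COMMON VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many known blurs of one image make the associated common variational inequality problem stable. The blurs vary smoothly with position and are small compared with the scale of this variation. We prove that two generic blurs of this kind suffice. Two steady motion blurs determine the image on a prescribed compact part of the field of view, with a loss of one derivative and without any boundary condition. For periodic images, two out-of-focus blurs, or one blur of each type, give a loss of $3/2$ derivatives. For two blurs of the same type, finitely many further blurs of that type cannot lower the loss, provided that some point is blurred in every exposure. On a disk, no finite family of small uniform motion blurs attains the loss one. As an application, we obtain convergence rates for an inertial parallel algorithm on periodic images with bounded Sobolev norm.

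**Keywords.** Common variational inequality problems; Error bound; Image recovery; Multichannel deconvolution; Space-variant blur.

## 1. Introduction and Preliminaries

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $A_1,\dots,A_N:H\to H$ be monotone. The common variational inequality problem (CVIP) [5] asks for $f^*\in C$ such that

$$\langle A_if^*,f-f^*\rangle\ge0,\quad\forall f\in C,\ i=1,\dots,N.\tag{1.1}$$

Suantai et al. [20] and Peeyada, Cholamjiak and Yambangwai [15] designed parallel methods for (1.1). They applied them with $A_if=B_i^*(B_if-b_i)$, where $b_i$ is a copy of one image degraded by the blur $B_i$. In [15, Table 2], an out-of-focus blur and a motion blur give 34.2 dB and 35.3 dB separately, and 46.3 dB together. The convergence theorems do not measure such a gain. This raises the question of how many blurs are needed, and how much can be recovered from them.

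We study the question in $H=L^2(\mathbb T^2)$, where $\mathbb T^2=\mathbb R^2/(2\pi\mathbb Z)^2$. Let $X$ be a smooth vector field with flow $\phi^s$, and let $\rho>0$ be a smooth function. The motion blur and the out-of-focus blur of size $\tau\in(0,1]$ are

$$\mathcal M_Xf(x)=\frac1\tau\int_0^\tau f(\phi^sx)\,ds,\qquad \mathcal O_\rho f(x)=\frac1\pi\int_{|z|\le1}f(x+\tau\rho(x)z)\,dz.$$

They are called *uniform* when $X$ or $\rho$ is constant. The data are observed on a connected open set $W$, the field of view. If $W\ne\mathbb T^2$, the unknown scene outside $W$ also enters the data.

Write $\|\cdot\|_s$ for the $H^s$ norm. For compact $K\subset W$ and $\sigma\ge0$, put

$$r(f)=\sum_{i=1}^N\|B_if\|_{L^2(W)},\qquad \|f\|_{-\sigma,K}=\sup\{|\langle f,u\rangle|:u\in C^\infty,\ \operatorname{supp}u\subset K,\ \|u\|_\sigma\le1\}.$$

We call the blurs *$\sigma$-stable on $K$* if

$$\|f\|_{-\sigma,K}\le c\,r(f),\quad\forall f\in H.\tag{1.2}$$

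Thus $\sigma$ is the number of derivatives lost.

For uniform blurs, stability depends on the near-common zeros of Fourier transforms. Berenstein and Yger [3] and Casey and Walnut [4] obtained inversion formulas under arithmetic conditions on the kernel sizes. De Canditiis and Pensky [6] obtained rates governed by Diophantine approximation. In the discrete setting, Harikumar and Bresler [10] showed that three generic convolutions are necessary and sufficient when boundary data are missing. Recently, Fu et al. [8] obtained stability from $d+1$ boxes of coprime sizes in dimension $d$. Algorithms for several blurred frames appear in [16] and, with space-variant blur, in [18]. We are not aware of an earlier estimate (1.2) of optimal order for several space-variant blurs.

In this paper, we show that generic variation of the blur removes the arithmetic obstruction. For generic pairs and **every** sufficiently small $\tau$, we prove the following.

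| Pair of blurs | Field of view | Loss $\sigma$ |
|---|---|---|
| motion, motion | any connected open $W$ | $1$, optimal |
| out-of-focus, out-of-focus | $\mathbb T^2$ | $3/2$, optimal |
| out-of-focus, motion | $\mathbb T^2$ | at most $3/2$ |

The threshold for $\tau$ does not depend on the image, whose details may be arbitrarily finer than the blur.

Our proof for motion blurs uses a contraction estimate in the spirit of Lasota and Yorke [12]. DeWitt and Dolgopyat [7] proved related spectral gaps for random volume-preserving maps. For out-of-focus blurs, we argue by contradiction with defect measures, as Lebeau [13] did for damped waves. The underlying cancellation between opposite sides of a circle was studied, for a single transform, by Stefanov and Uhlmann [19].

We now fix notation. The letter $c$ denotes a constant that may change from line to line, and a prime on a map denotes its Jacobian matrix. Let $\mathbb S=\mathbb T^2\times S^1$, with points $(x,\theta)$, and put $e=(\cos\theta,\sin\theta)$ and $e^\perp=\partial_\theta e$. Let $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The class $S^k$ consists of the symbols with $|\partial_x^\alpha\partial_\xi^\beta a|\le c_{\alpha\beta}\langle\xi\rangle^{k-|\beta|}$. On the complexification of $H$, set

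$$\operatorname{Op}(a)f(x)=\sum_{\xi\in\mathbb Z^2}e^{ix\cdot\xi}a(x,\xi)\hat f(\xi),\qquad \operatorname{Op}_\tau(a)=\operatorname{Op}(a(x,\tau\xi)),\qquad\Lambda=\operatorname{Op}_\tau(\langle\xi\rangle).$$

A function on $\mathbb S$ is regarded as a symbol homogeneous of degree zero, cut off near $\xi=0$. We use the standard rules for products, adjoints and changes of variables [22], and two known results.

**Lemma 1.1** ([9, 21], [22, Chapter 5]). *Let $\|h_n\|=1$ and $\tau_n\to0$. Along a subsequence, the following hold.*

*(i) There is a finite measure $m\ge0$, the semiclassical measure, such that $\langle\operatorname{Op}_{\tau_n}(a)h_n,h_n\rangle\to\int a\,dm$ for all $a\in C_c^\infty(\mathbb T^2\times\mathbb R^2)$.*

*(ii) If $h_n\rightharpoonup0$, there is a probability measure $\nu$ on $\mathbb S$, the defect measure, such that $\langle\operatorname{Op}(a)h_n,h_n\rangle\to\int a\,d\nu$ for all $a\in C^\infty(\mathbb S)$.*

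**Lemma 1.2** (calculus of Fourier integral operators, [11, Chapter 10]). *Let $|\varepsilon|$ be small. Let $b$ range over a bounded subset of $S^0$ and vanish for $|\xi|\le1$. Then $F=\operatorname{Op}(e^{i\varepsilon\rho(x)|\xi|}b)$ is bounded on $H$. For $a\in C^\infty(\mathbb S)$, we have $F^*\operatorname{Op}(a)F=\operatorname{Op}(a_\varepsilon)+R$, where $R:H^{-1}\to H$ is bounded and*

$$a_\varepsilon(y,\xi)=\frac{a(x,e+\varepsilon\nabla\rho(x))\,|b(x,\xi)|^2}{1+\varepsilon\, e\cdot\nabla\rho(x)},\qquad e=\frac\xi{|\xi|},\quad y=x+\varepsilon\rho(x)e.\tag{1.3}$$

*The bounds are uniform in $\varepsilon$ and $b$.*

## 2. Main Results

We begin with motion blurs $B_i=\mathcal M_{X_i}$, $i=1,\dots,N$. A *word* is a composition $\Psi=\phi_{i_l}^{s_l}\circ\dots\circ\phi_{i_1}^{s_1}$ of their flows, with real times $s_j$. It is *admissible on a set* if the corresponding broken trajectory from each point of that set stays in $W$. We use two conditions.

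**(M1)** Any point of $W$ can be sent to any other by an admissible word.

**(M2)** Some word $g$, admissible at a point $p\in W$, fixes $p$, and both eigenvalues of $g'(p)$ have modulus less than $1$.

For a diffeomorphism $\Psi$, define $\Psi_*$ by $\langle f,\Psi_*v\rangle=\langle f\circ\Psi,v\rangle$.

**Lemma 2.1.** *Let $v$ be smooth, and let $\Psi$ be a word with times in $\tau\mathbb Z$ that is admissible on $\operatorname{supp}v$. Then*

$$|\langle f\circ\Psi-f,v\rangle|\le c\,r(f)\|v\|_1,$$

*where $c$ depends only on the fields, the number of letters and a bound for the times.*

*Proof.* For an integer $l>0$, we have, in the sense of distributions,

$$f\circ\phi_i^{l\tau}-f=X_i\cdot\nabla\int_0^{l\tau}f\circ\phi_i^s\,ds=X_i\cdot\nabla\Big(\tau\sum_{j=0}^{l-1}(B_if)\circ\phi_i^{j\tau}\Big).$$

For $l<0$, the sum is replaced by $-\sum_{j=l}^{-1}$. Pair with $v$ and integrate by parts. By admissibility, only values of $B_if$ in $W$ occur, which proves the claim for one letter. In general, put $v_0=v$ and $v_j=(\phi_{i_j}^{s_j})_*v_{j-1}$, and add the estimates for $\langle f,v_j-v_{j-1}\rangle$. □

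**Theorem 2.2.** *Assume (M1) and (M2), and let $K\subset W$ be compact. There are $\tau_0,c>0$ such that*

$$\|f\|_{-1,K}\le c\sum_{i=1}^N\|\mathcal M_{X_i}f\|_{L^2(W)},\quad\forall f\in H,\ 0<\tau\le\tau_0.$$

*Proof.* Replacing $g$ by a power, we find a closed disk $E$ centered at $p$ on which $g$ is admissible and $\|g'\|\le1/2$. Then $g^k$ is admissible on $E$ and $\|(g^k)'\|\le2^{-k}$ there. Enlarge $K$ so that $E\subset K$. Fix $\psi\in C_c^\infty(\operatorname{int}E)$ with $\int\psi=1$, and put $Z=\|f\|_{-1,K}\le\|f\|<\infty$.

The proof has four steps. Constants $c$ are independent of $k$ and $\tau$, while $c_k$ may depend on $k$.

**Step 1.** Construct families of words that sweep out $K$.

Each finite sequence of indices defines a smooth map from the times to the point $\Psi(p)$, on the open set of admissible times. By (M1), the images of these countably many maps cover $W$. By Sard's theorem, one of them has rank two somewhere. Appending a further word, we can arrange that this happens with any prescribed endpoint $q\in K$.

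Freeze all but two suitable times. The inverse function theorem gives a closed parameter disk $Q$, words $\alpha_y$ for $y\in Q$, a compact neighborhood $V$ of $p$, and an open neighborhood $U$ of $q$ with the following properties. Each $\alpha_y$ is admissible on $V$. For each $w\in V$, the map $y\mapsto\alpha_y(w)$ is a diffeomorphism of $Q$ onto a set containing $U$. Its absolute Jacobian $j(y,w)$ is smooth and positive on $Q\times V$.

Cover $K$ by finitely many such sets $U$ and fix a subordinate partition of unity. In Steps 2 and 3, $u$ is smooth and supported in one $U$.

**Step 2.** Transport the test function to $E$.

Take $k$ so large that $g^k(E)\subset V$ for each of the finitely many $V$. Put

$$\Psi_y=\alpha_y\circ g^k,\qquad J_y(z)=j(y,g^kz),\qquad v_y=\psi J_y\,(u\circ\Psi_y).$$

On $E$, we have $1/c\le J_y\le c$, $|\nabla J_y|\le c$ and $\|\Psi_y'\|\le c2^{-k}$. For each fixed $z\in E$, change variables from $y$ to $\Psi_y(z)$. This gives

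$$\int_Q\langle f\circ\Psi_y,v_y\rangle\,dy=\langle f,u\rangle,\qquad\int_Qv_y\,dy=\psi\int u,\tag{2.1}$$

$$\int_Q\|u\circ\Psi_y\|_{L^2(E)}^2dy\le c\|u\|^2,\qquad\int_Q\|\nabla(u\circ\Psi_y)\|_{L^2(E)}^2dy\le c4^{-k}\|u\|_1^2.\tag{2.2}$$

**Step 3.** Round the times.

Obtain $\tilde\Psi_y$ from $\Psi_y$ by rounding each time down to $\tau\mathbb Z$. The map $\eta_y=\tilde\Psi_y^{-1}\circ\Psi_y$ and its inverse are within $c_k\tau$ of the identity in $C^2$. Hence, for $\tau$ small in terms of $k$, the word $\tilde\Psi_y$ is admissible on $E$, the function $\tilde v_y=(\eta_y)_*v_y$ is supported in $E$, and $(\eta_y)_*$ has norm at most $2$ on $H^1$.

Since $\langle f\circ\Psi_y,v_y\rangle=\langle f\circ\tilde\Psi_y,\tilde v_y\rangle$, Lemma 2.1, (2.1) and (2.2) yield

$$\Big|\langle f,u\rangle-\int_Q\langle f,\tilde v_y\rangle\,dy\Big|\le c_k\,r(f)\|u\|_1.\tag{2.3}$$

Let $\mu_y$ be the mean of $u\circ\Psi_y$ over $E$, and write

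$$v_y=\mu_y\psi J_y+\psi J_y(u\circ\Psi_y-\mu_y).$$

The function $\psi J_y$ is bounded in $C^2$ by $c_k$, so $(\eta_y)_*$ changes it by at most $c_k\tau$ in $H^1$. Poincaré's inequality bounds the $H^1$ norm of the second term. Thus

$$\|\tilde v_y-v_y\|_1\le c_k\tau|\mu_y|+c\|\nabla(u\circ\Psi_y)\|_{L^2(E)}.$$

Both functions are supported in $K$. Integrating in $y$ and using (2.1)–(2.3), we obtain

$$\Big|\langle f,u\rangle-\langle f,\psi\rangle\int u\Big|\le\big(c_kr(f)+(c2^{-k}+c_k\tau)Z\big)\|u\|_1.\tag{2.4}$$

**Step 4.** Absorb the error.

For small $\tau$, the function $B_1^*\psi=\tau^{-1}\int_0^\tau(\phi_1^s)_*\psi\,ds$ is supported in $E$, and $\|B_1^*\psi-\psi\|_1\le c\tau$. Therefore $|\langle f,\psi\rangle|\le c\,r(f)+c\tau Z$. Summing (2.4) over the partition of unity gives

$$Z\le c_kr(f)+(c2^{-k}+c_k\tau)Z.$$

Choose first $k$ and then $\tau_0$ so that the last coefficient is at most $1/2$. This proves the theorem. □

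We turn to out-of-focus blurs, with $W=\mathbb T^2$. Define a vector field on $\mathbb S$ by

$$Y_\rho=e\cdot\nabla_x-(e^\perp\cdot\nabla\log\rho)\,\partial_\theta.$$

The Hamiltonian field of $\rho(x)|\xi|$ projects to $\rho Y_\rho$. So the trajectories of $Y_\rho$ are the geodesics of the metric $\rho^{-2}|dx|^2$, parametrized by Euclidean length.

Let $\Phi(s)=2J_1(s)/s$, where $J_1$ is the Bessel function. It is even and entire, $\Phi(0)=1$, and its zeros are simple. We have $\mathcal O_\rho=\operatorname{Op}_\tau(\Phi(\rho|\xi|))$. For $s>0$,

$$\Phi(s)=e^{is}\beta(s)+e^{-is}\overline{\beta(s)},\qquad\beta(s)=e^{-is}H_1^{(1)}(s)/s.\tag{2.5}$$

By Hankel's expansion, $\beta$ is a classical symbol of order $-3/2$ away from $s=0$, and $|\beta(s)|^2\sim\frac2\pi s^{-3}$ as $s\to\infty$.

**Lemma 2.3.** *Let $\tau=\tau_n\to0$, $\|h_n\|=1$ and $\|\mathcal O_\rho\Lambda^{3/2}h_n\|=o(\tau)$. Let $m$ be the semiclassical measure of $\{h_n\}$.*

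*(i) The support of $m$ lies in $\{\Phi(\rho|\xi|)=0\}$ and is invariant under the Hamiltonian flow of $\rho|\xi|$.*

*(ii) If $m=0$, then $\|\Lambda^{-1}h_n\|\to0$ and $h_n\rightharpoonup0$. Moreover, every defect measure $\nu$ satisfies $\int Y_\rho a\,d\nu=0$ for all $a\in C^\infty(\mathbb S)$.*

*Proof.* Put $q=\Phi(\rho|\xi|)\langle\xi\rangle^{3/2}$, so that $\operatorname{Op}_\tau(q)h_n=o(\tau)$.

**Step 1.** Localize in frequency.

Let $\chi(\xi)$ and $\chi_1(\xi)$ be real, smooth and compactly supported. Assume that $\chi$ is supported in $|\xi|\le R$ and that $\chi_1=1$ on $|\xi|\le2R$. The Fourier matrix of $\operatorname{Op}_\tau(\chi)\operatorname{Op}_\tau((1-\chi_1)q)$ has nonzero entries only at pairs $(\eta,\xi)$ with $|\eta|\le R/\tau\le|\xi|/2$.

By (2.5), each entry is a sum of two integrals with phases $(\xi-\eta)\cdot x\pm\tau\rho(x)|\xi|$. The amplitudes have bounded $x$-derivatives. For small $\tau$, the phases have gradient at least $|\xi|/4$ and higher derivatives $O(|\xi|)$. Integration by parts shows that the entry is $O(|\xi|^{-l})$ for every $l$. Hence the Hilbert–Schmidt norm is $O(\tau^2)$.

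With $P=\operatorname{Op}_\tau(\chi_1q)$, it follows that $\operatorname{Op}_\tau(\chi)Ph_n=o(\tau)$. Let $A=\operatorname{Op}_\tau(a)$ with $a\in C_c^\infty$, and choose $\chi=1$ near the $\xi$-support of $a$. Then

$$APh_n=o(\tau),\qquad A^*Ph_n=o(\tau).\tag{2.6}$$

**Step 2.** Prove (i).

The first relation gives $\int aq\,dm=0$, so $q=0$ on the support of $m$. The two relations together give $\langle(P^*A-AP)h_n,h_n\rangle=o(\tau)$. If $H_q$ denotes the Hamiltonian field of $q$, then

$$P^*A-AP=\frac\tau i\operatorname{Op}_\tau\big(H_qa+a\operatorname{div}_x\nabla_\xi q\big)+O(\tau^2).$$

Thus $\int(H_qa+a\operatorname{div}_x\nabla_\xi q)\,dm=0$ for every $a$. This is a homogeneous linear transport equation for $m$, so its support is invariant under $H_q$. On $\{q=0\}$, the field $H_q$ is a nonzero multiple of the Hamiltonian field of $\rho|\xi|$. This proves (i).

**Step 3.** Show that $\|h_n\|_{-1}=o(\tau)$ when $m=0$.

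In this case $\operatorname{Op}_\tau(\chi)h_n\to0$ for every $\chi\in C_c^\infty$, and hence $\|\Lambda^{-1}h_n\|\to0$. Choose a real cutoff $\chi_0(\xi)$, equal to $1$ near $0$, with $q\ne0$ on its support. A two-term parametrix gives $a_0,a_1\in C_c^\infty$ with

$$\operatorname{Op}_\tau(a_0+\tau a_1)P=\operatorname{Op}_\tau(\chi_0)+O(\tau^2).$$

By (2.6), $\operatorname{Op}_\tau(\chi_0)h_n=o(\tau)$. Therefore

$$\|h_n\|_{-1}\le\|\operatorname{Op}_\tau(\chi_0)h_n\|+c\tau\|\Lambda^{-1}h_n\|=o(\tau).\tag{2.7}$$

In particular, $h_n\rightharpoonup0$.

**Step 4.** Derive the equation for $\nu$.

Put

$$b=(1-\chi_0(\tau\xi))\langle\tau\xi\rangle^{3/2}\beta(\tau\rho|\xi|),\qquad F_+=\operatorname{Op}(e^{i\tau\rho|\xi|}b),\qquad F_-=\operatorname{Op}(e^{-i\tau\rho|\xi|}\bar b).$$

Both $b$ and $\langle\tau\xi\rangle(|b|^2-\frac2\pi\rho^{-3})$ are bounded in $S^0$, uniformly in $\tau$. By (2.5),

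$$\mathcal O_\rho\Lambda^{3/2}=F_++F_-+\operatorname{Op}_\tau(\chi_0q).\tag{2.8}$$

The last operator equals $P\operatorname{Op}_\tau(\chi_0)$, so Step 3 gives $F_+h_n+F_-h_n=o(\tau)$. For $a\in C^\infty(\mathbb S)$, it follows that

$$\langle\operatorname{Op}(a)F_+h_n,F_+h_n\rangle-\langle\operatorname{Op}(a)F_-h_n,F_-h_n\rangle=o(\tau).$$

Apply Lemma 1.2 to both terms. The remainders contribute $o(\tau)$ by (2.7). Since $|b|=|\bar b|$, the two symbols are the values of (1.3) at $\varepsilon=\pm\tau$, with $b$ held fixed. Taylor's formula in $\varepsilon$, with values in $S^0$, yields

$$\langle\operatorname{Op}(\partial_\varepsilon a_\varepsilon|_{\varepsilon=0})h_n,h_n\rangle\to0.$$

At $\varepsilon=0$, the point $x$ in (1.3) has derivative $-\rho e$, and the angle of $e+\varepsilon\nabla\rho$ has derivative $e^\perp\cdot\nabla\rho$. Thus

$$\partial_\varepsilon a_\varepsilon|_{\varepsilon=0}=-\rho|b|^2Y_\rho a-a\,e\cdot\nabla_x(\rho|b|^2).$$

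Replacing $|b|^2$ by $\frac2\pi\rho^{-3}$ changes the pairing by $O(\|\Lambda^{-1}h_n\|)=o(1)$. The symbol then becomes $-\frac2\pi Y_\rho(\rho^{-2}a)$. Since $\rho^{-2}a$ is arbitrary, (ii) follows. □

Identity (2.8) also shows that, for small $\tau$,

$$\|\mathcal O_\rho f\|\le c\|\Lambda^{-3/2}f\|\le c\tau^{-3/2}\|f\|_{-3/2}.\tag{2.9}$$

For two radius functions, put $Y_i=Y_{\rho_i}$ and $\ell=\log(\rho_1/\rho_2)$. Then $Y_2-Y_1=(e^\perp\cdot\nabla\ell)\partial_\theta$. We use the following condition.

**(O)** No complete trajectory of $Y_1$ lies in $\{e^\perp\cdot\nabla\ell=0\}$. Equivalently, the metrics $\rho_1^{-2}|dx|^2$ and $\rho_2^{-2}|dx|^2$ have no complete geodesic in common.

**Theorem 2.4.** *Assume (O). There are $\tau_0,c>0$ such that*

$$\|f\|_{-3/2}\le\frac c\tau\big(\|\mathcal O_{\rho_1}f\|+\|\mathcal O_{\rho_2}f\|\big),\quad\forall f\in H,\ 0<\tau\le\tau_0.$$

*Proof.* We prove the estimate with the larger quantity $\|\Lambda^{-3/2}f\|$ on the left. If it fails, there are $\tau_n\to0$ and $h_n=\Lambda^{-3/2}f_n$ satisfying the hypotheses of Lemma 2.3 for both radii. We will use the identity

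$$(Y_2-Y_1)(e\cdot\nabla\ell)=(e^\perp\cdot\nabla\ell)^2.\tag{2.10}$$

**Step 1.** Show that $m=0$.

The support of $m$ is invariant under both Hamiltonian flows. On it, $\rho_1|\xi|$ and $\rho_2|\xi|$ take values in the discrete zero set of $\Phi$. So both are constant along either flow, and the same holds for $\ell$.

The projection $\Gamma\subset\mathbb S$ of the support is therefore invariant under $Y_1$ and $Y_2$, and $e\cdot\nabla\ell=Y_1\ell=0$ on $\Gamma$. Differentiating along both flows and using (2.10), we get $e^\perp\cdot\nabla\ell=0$ on $\Gamma$. By (O), $\Gamma$ is empty.

**Step 2.** Reach a contradiction.

Lemma 2.3(ii) gives a probability measure $\nu$ invariant under $Y_1$ and $Y_2$. Integrating (2.10), we obtain $\int(e^\perp\cdot\nabla\ell)^2d\nu=0$. The support of $\nu$ is thus a nonempty $Y_1$-invariant subset of $\{e^\perp\cdot\nabla\ell=0\}$. This contradicts (O). □

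For a mixed pair $\mathcal O_\rho,\mathcal M_X$, write $Y=Y_\rho$ and $Y^*=-Y-\operatorname{div}Y$. Define a function $G$ and first-order operators $T_j$ on $\mathbb S$ by

$$G=e\cdot X'e-X\cdot\nabla\log\rho,$$

$$T_0=-X\cdot\nabla_x+(e\cdot X'e^\perp)\partial_\theta+(\operatorname{div}X+e\cdot X'e),\qquad T_{j+1}=[Y^*,T_j].$$

Let $\mathbf t_j:\mathbb S\to\mathbb R^4$ list the four coefficients of $T_j$. We use the following condition.

**(X)** At each point of $\mathbb S$, one of $G,YG,Y^2G,Y^3G$ is nonzero, and $\mathbf t_0,\dots,\mathbf t_6$ span $\mathbb R^4$.

**Theorem 2.5.** *Assume (X). There are $\tau_0,c>0$ such that*

$$\|f\|_{-3/2}\le\frac c\tau\big(\|\mathcal O_\rho f\|+\|\mathcal M_Xf\|\big),\quad\forall f\in H,\ 0<\tau\le\tau_0.$$

*Proof.* Otherwise, as before, there are $\tau=\tau_n\to0$ and unit vectors $h_n=\Lambda^{-3/2}f_n$ such that both blurs of $f_n$ are $o(\tau)$.

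**Step 1.** Show that $h_n$ is almost invariant under the motion.

Put $U_sh=\Lambda^{-3/2}((\Lambda^{3/2}h)\circ\phi^s)$ and $R_s(y)=(\phi^s)'(\phi^{-s}y)^{T}$. The change of variables formula gives, uniformly for bounded $s$,

$$U_sh=(\operatorname{Op}_\tau(w_s)h)\circ\phi^s+O(\tau)\|h\|,\qquad w_s=\frac{\langle\xi\rangle^{3/2}}{\langle R_s\xi\rangle^{3/2}}.\tag{2.11}$$

In particular, the group $U_s$ is uniformly bounded for bounded $s$. Also,

$$U_\tau h_n-h_n=\Lambda^{-3/2}\tau X\cdot\nabla\mathcal M_Xf_n=o(\tau),$$

because $\Lambda^{-3/2}\tau X\cdot\nabla$ is uniformly bounded on $H$. Telescoping gives $U_{s_n}h_n-h_n\to0$ whenever $s_n\in\tau_n\mathbb Z$ and $s_n\to s$.

**Step 2.** Show that $m=0$.

By Step 1 and (2.11), the support of $m$ is invariant under $(y,\xi)\mapsto(\phi^{-s}y,R_s\xi)$. By Lemma 2.3(i), $\rho|\xi|$ is constant along these curves. Its logarithmic derivative at $s=0$ is $G$, so $G=0$ on the support. The projection of the support to $\mathbb S$ is $Y$-invariant, so every $Y^jG$ vanishes there. Hence $m=0$ by (X).

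**Step 3.** Reach a contradiction.

Lemma 2.3(ii) gives a probability measure $\nu$ with $Y^*\nu=0$. Since $\|\Lambda^{-1}h_n\|\to0$, we may replace $\operatorname{Op}_\tau(w_s)h_n$ by $\operatorname{Op}(|R_se|^{-3/2})h_n$ up to $o(1)$. Step 1 then gives

$$\int a\,d\nu=\int\frac{a(\phi^{-s}y,R_se)}{|R_se|^3\det R_s}\,d\nu.$$

Differentiating at $s=0$, we obtain

$$\int\Big(X\cdot\nabla_xa-(e\cdot X'e^\perp)\partial_\theta a+(\operatorname{div}X+3e\cdot X'e)a\Big)d\nu=0.$$

The vector field in this expression has divergence $2e\cdot X'e$, so the equation reads $T_0\nu=0$. Hence $T_j\nu=0$ for all $j$. By (X), there are smooth functions $g_j$ such that $\sum_{j\le6}g_jT_j$ is the identity operator. Thus $\nu=0$, a contradiction. □

We next show that all these conditions are generic.

**Theorem 2.6.** *In the $C^\infty$ topology, the following hold.*

*(i) For each $W$, conditions (M1) and (M2) hold on an open dense set of pairs $(X_1,X_2)$.*

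*(ii) For each $\rho_1$, condition (O) holds on an open dense set of positive functions $\rho_2$.*

*(iii) For each $\rho$, constant or not, condition (X) holds on an open dense set of fields $X$.*

*Proof.* (i) By Lobry's theorem [14], for an open dense set of pairs, the fields and their iterated brackets span the tangent plane at every point. Chow's theorem [1, Chapter 5] states that, on a connected manifold, such fields join any two points by a broken trajectory. This gives (M1).

Fix $p\in W$. Suppose that the 1-jets at $p$ of the fields and their iterated brackets span $\mathbb R^2\oplus\mathfrak{gl}_2$. The lifts $(x,T)\mapsto(X_i(x),X_i'(x)T)$ then satisfy the bracket condition near $(p,I)$ in $W\times GL_2$. By Chow's theorem, $(p,\lambda I)$ can be reached from $(p,I)$ for some $\lambda\in(0,1)$. This is (M2).

The spanning condition follows from the nonvanishing of a determinant that is a polynomial in finite jets at $p$. It therefore holds on an open dense set once it holds for one pair. In coordinates centered at $p$, take $X_1=(x_1,2x_2)$ and $X_2=(x_2+1,x_1)$. Their linear parts generate $\mathfrak{gl}_2$. So their Lie algebra contains either all translations or no nonzero translation. In the second case, its element with linear part $I$ is central, and the unique zero of that element is a zero of both fields. But $X_1$ and $X_2$ have no common zero. Hence they generate all affine fields.

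(ii) and (iii). We use a transversality argument. Let $L_\omega u\in\mathbb R^d$ be linear in a finite jet of $u$, smooth in $\omega\in\mathbb S$, and surjective for each $\omega$. Let $\Sigma\subset\mathbb R^d$ be a closed finite union of submanifolds of codimension at least $4$. We claim that the set of $u$ with $L_\omega u\notin\Sigma$ for all $\omega$ is open and dense.

Openness follows from compactness. Compactness also gives a finite-dimensional space $\mathcal E$ on which every $L_\omega$ is onto. The set $\{(\omega,v)\in\mathbb S\times\mathcal E:L_\omega(u+v)\in\Sigma\}$ has dimension less than $\dim\mathcal E$. Its projection to $\mathcal E$ is null, which proves density.

A short trajectory of $Y_\rho$ projects to an embedded arc with unit tangent $e$. The values and the normal derivative of a function or field can be prescribed freely along this arc. In particular, $e^\perp\cdot\nabla\ell$ can be prescribed. So can $G$, by solving a linear differential equation for $X$ along the arc. Apply the claim to the derivatives of orders $0,\dots,3$ of either function along the trajectory, with $\Sigma=\{0\}$. This proves (ii) and the first half of (X).

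Finally,

$$\mathbf t_0=\big(-X,\ e\cdot\partial_{e^\perp}X,\ 2e\cdot\partial_eX+e^\perp\cdot\partial_{e^\perp}X\big)$$

can also be prescribed freely along the trajectory. We have $\mathbf t_{j+1}=-Y\mathbf t_j+\mathsf E\,\mathbf t_j$, with a smooth matrix $\mathsf E$ independent of $X$. Hence $X\mapsto(\mathbf t_0,\dots,\mathbf t_6)(\omega)$ is onto. The $4\times7$ matrices of rank less than $4$ have codimension $4$, so the claim applies again. □

The next result shows that the exponents in Theorems 2.2 and 2.4 are optimal. It also shows what fails for one motion blur and for uniform blurs.

**Proposition 2.7.** *Let $K\subset W$ be compact with nonempty interior, and let $\tau$ be sufficiently small.*

*(i) Finitely many motion blurs whose fields are all nonzero at some interior point of $K$ are not $\sigma$-stable for any $\sigma<1$. Finitely many out-of-focus blurs are not $\sigma$-stable for any $\sigma<3/2$.*

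*(ii) Let $W$ be a disk of radius less than $\pi$. One motion blur is not $1$-stable unless its field vanishes on $\operatorname{int}K$.*

*(iii) On such a disk, if $N\ge2$ uniform motion blurs with nonzero fields are $\sigma$-stable, then $\sigma\ge N/(N-1)$.*

*(iv) If $W=K=\mathbb T^2$, finitely many uniform out-of-focus blurs with rationally independent radii are not $3/2$-stable.*

*Proof.* Here constants may depend on $\tau$.

(i) Let $f_k=a(x)\cos(k\,e\cdot x)$, where $e$ is fixed and $a\ne0$ is smooth and supported in a small disk in $K$. As $k\to\infty$, we have $\|f_k\|_s\asymp k^s$ for each real $s$. Testing against $f_k$ gives $\|f_k\|_{-\sigma,K}\ge k^{-\sigma}/c$.

For out-of-focus blurs, (2.9) gives $r(f_k)\le ck^{-3/2}$. For motion blurs, choose $a$ and $e$ so that each $X_i\cdot e$ is nonzero on $\operatorname{supp}a$. With $w=a\sin(k\,e\cdot x)/(kX_i\cdot e)$, we have $f_k=X_i\cdot\nabla w+O(1/k)$. Since $B_i(X_i\cdot\nabla w)=(w\circ\phi_i^\tau-w)/\tau$, we obtain $r(f_k)\le c/k$.

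(ii) Cutting off the field outside a slightly larger disk, we may regard the flow as planar. Take a short transversal segment in $\operatorname{int}K$. Successive crossings of it by a trajectory are monotone, as in Poincaré–Bendixson theory. So it has a subsegment $I$ that either never returns to itself or consists of periodic points.

In the first case, set $f(\phi^sy)=\sin(2\pi s/\tau)$ for $y\in I$ and $s\in\mathbb R$, and set $f=0$ elsewhere. Then $\mathcal M_Xf=0$, while $\|f\|_{-1,K}>0$.

In the second case, there are coordinates $(y,\vartheta)$ on an annulus in which $X=\omega(y)\partial_\vartheta$, with $\omega>0$ and $(0,0)\in\operatorname{int}K$. By Dirichlet's theorem, $|\sin(k\tau\omega(0)/2)|\le\pi/k$ for infinitely many integers $k>0$. Let $f=\mathbf 1_{\{|y|\le k^{-2}\}}e^{ik\vartheta}$. Then $|\mathcal M_Xf|\le ck^{-2}|f|$, so $r(f)\le ck^{-3}$. Testing against $\chi(ky)\chi(\vartheta)e^{ik\vartheta}$, with $\chi$ a narrow bump function, gives $\|f\|_{-1,K}\ge k^{-5/2}/c$.

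(iii) Choose $e$ with all $X_i\cdot e\ne0$. By Dirichlet's theorem, for infinitely many integers $k>0$, each number $k(X_i\cdot e)/(X_1\cdot e)$ is within $k^{-1/(N-1)}$ of an integer. Let $f$ equal $e^{i\xi\cdot x}$ on a slightly larger disk, where $\xi=2\pi ke/(\tau X_1\cdot e)$. Then $r(f)\le ck^{-N/(N-1)}$, while $\|f\|_{-\sigma,K}\ge k^{-\sigma}/c$.

(iv) By Kronecker's theorem, there are $s_k\to\infty$ with $\cos(\tau\rho_is_k-3\pi/4)\to0$ for every $i$. The gaps between lengths of lattice vectors tend to zero, so we can choose $\xi_k\in\mathbb Z^2$ with $|\xi_k|-s_k\to0$. Hankel's expansion gives $r(e^{i\xi_k\cdot x})=o(|\xi_k|^{-3/2})$. □

**Example 2.8.** (1) Let $W$ be a disk centered at $0$, with complex coordinate $z$. Near $\overline W$, let $X_1=1$ (a pan) and $X_2=(a+ib)z$ with $ab\ne0$ (a zoom with roll). The vectors $X_1$ and $[X_1,X_2]=a+ib$ are independent, which gives (M1). The forward or backward flow of $X_2$ contracts at $0$, which gives (M2).

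(2) Let $\rho_1=1$ and $\rho_2=e^{-\ell}$, where

$$\ell=\varepsilon\big(\cos x_1+2\cos x_2+3\cos(x_1+x_2)\big),\qquad\varepsilon\ne0.$$

The trajectories of $Y_1$ are straight lines. On lines with direction $(1,0)$, $(0,1)$ or $(1,\pm1)$, direct substitution shows that $e^\perp\cdot\nabla\ell$ is not constant. On any other line, exactly one of its three terms has the highest frequency, and that term is nonzero. So (O) holds, however small $\varepsilon$ is.

## 3. Application to Image Restoration Problems

Let $W=K=\mathbb T^2$. Let $B_1,B_2$ be a pair covered by Theorem 2.2, 2.4 or 2.5, with $\tau\le\tau_0$ fixed. Then (1.2) holds with $\sigma=1$ for two motion blurs, and with $\sigma=3/2$ otherwise. For $s,M>0$, put $C=\{f\in H:\|f\|_s\le M\}$. We observe

$$b_i=B_if^\dagger+\upsilon_i,\qquad f^\dagger\in C,\quad\|\upsilon_i\|\le\delta,$$

and set $A_if=B_i^*(B_if-b_i)$. The following inertial parallel method is the scheme of Beck and Teboulle [2], with restarts in the manner of [17].

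**Algorithm 3.1.** *Take $0<\lambda\le1/\max_i\|B_i\|^2$ and $f_0\in C$. Set $k:=0$.*

**Step 1** *Set $u_0=t_1=f_k$ and $a_1=1$.*

**Step 2** *For $n=1,\dots,2^k$, compute*

$$z_n^i=t_n-\lambda A_it_n\quad(i=1,2),\qquad u_n=P_C\Big(\frac{z_n^1+z_n^2}2\Big),$$

$$a_{n+1}=\frac{1+\sqrt{1+4a_n^2}}2,\qquad t_{n+1}=u_n+\frac{a_n-1}{a_{n+1}}(u_n-u_{n-1}).$$

**Step 3** *Set $f_{k+1}=u_{2^k}$, replace $k$ by $k+1$, and return to Step 1.*

**Theorem 3.2.** *Under the assumptions of this section, the following hold.*

*(i) If $\delta=0$, the only solution of CVIP (1.1) is $f^\dagger$.*

*(ii) After $n=2^k-1\ge1$ parallel iterations,*

$$\|f_k-f^\dagger\|\le c\big(n^{-s/\sigma}+\delta^{s/(s+\sigma)}\big),$$

*where $c$ depends only on $B_1,B_2,s,M$ and $\lambda$.*

*(iii) Suppose that the two blurs have the same type. For any finite family of that type as in Proposition 2.7(i), every reconstruction method has worst-case error at least a constant times $\delta^{s/(s+\sigma)}$ as $\delta\to0$.*

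*Proof.* Put $\gamma=s/(s+\sigma)$. The interpolation inequality $\|f\|\le\|f\|_{-\sigma}^\gamma\|f\|_s^{1-\gamma}$ and (1.2) give the error bound

$$\|f-g\|\le c\,r(f-g)^\gamma,\quad\forall f,g\in C.\tag{3.1}$$

(i) A point solves the $i$-th inequality exactly when it minimizes $\|B_if-b_i\|$ over $C$. For $\delta=0$ the minimum is zero, so (3.1) applies.

(ii) Let $f^*$ minimize $F(f)=\frac14\sum_i\|B_if-b_i\|^2$ over the compact set $C$. Since $F(f^*)\le F(f^\dagger)$, we have $r(f^*-f^\dagger)\le c\delta$. Hence $\|f^*-f^\dagger\|\le c\delta^\gamma$.

Put $d_k=\|f_k-f^*\|$. The optimality condition for $f^*$ and [2, Theorem 4.4] give

$$\frac14\sum_i\|B_i(f_{k+1}-f^*)\|^2\le F(f_{k+1})-F(f^*)\le\frac{2d_k^2}{\lambda(2^k+1)^2}.$$

By (3.1), $d_{k+1}\le c(2^{-k}d_k)^\gamma$. The numbers $D_k=2^{ks/\sigma}d_k$ therefore satisfy $D_{k+1}\le cD_k^\gamma$ and $D_0\le2M$. They are bounded because $\gamma<1$, and (ii) follows.

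(iii) Take the oscillating function from the proof of Proposition 2.7(i), with frequency $\kappa=\delta^{-1/(s+\sigma)}$, and multiply it by a small constant times $\kappa^{-s}$. The result $f$ lies in $C$, satisfies $\|B_if\|\le\delta$ for every blur in the family, and has $\|f\|\asymp\delta^\gamma$. Both $f$ and $-f$ are consistent with zero data. Every method therefore errs by at least $\|f\|$ on one of them. □

## 4. Conclusions

In this paper, we proved that two generic, sufficiently small, space-variant blurs of motion or out-of-focus type make image recovery stable. For two blurs of the same type, the order of stability is optimal. On a disk, two is the least number of nontrivial motion blurs that attains this order, and no finite family of nonzero uniform motion blurs attains it. For periodic images in a Sobolev ball, the estimates give an error bound for the CVIP and a convergence rate for an inertial parallel algorithm.

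The results concern known blurs in a continuous model, and the threshold $\tau_0$ is not explicit. The theorems involving out-of-focus blur assume periodic images, and we have not shown that $3/2$ is optimal for a mixed pair.
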